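# Diagnosis of Rare Faults Using Weakly Overlapping Random Probes: A Minimum-Cut Formula

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how well faults in a distributed system can be diagnosed from non-adaptive noisy-OR probes when the choice of probes is constrained. Components fail independently with probability $p\to0$, and the noise parameters are fixed. Probes are sampled from an arbitrary distribution, subject to bounds on their number, length and load, and to one overlap condition: each component is unlikely to share a probe with any given other component, apart from $p^{-o(1)}$ exceptions. We prove that the mutual information between faults and observations equals, to first order, the minimum of an explicit submodular cut function. If the probes also separate pairs of components, the minimizing set tells which faults optimal diagnosis finds and which it misses, up to an arbitrarily small relative change in the number of probes. As applications, we determine the exact leading constant in the number of path probes needed for bit error rate $o(p)$ on large two-dimensional tori, and on all locally tree-like expanders with degrees between 3 and a constant. Shortest paths are optimal in both cases. In the second case, the limit can be strictly worse than for unconstrained probes.

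## 1 Introduction

An operator who monitors a large system by end-to-end probes needs to know how many probes to pay for, and which faults they will reveal. A probe tests a set of components at once, so this is a group testing problem [1]. However, the sets cannot be chosen freely, because they must follow the routes and transactions that the system offers.

Rish [15] modeled this task by a noisy-OR Bayesian network and gave a lower bound on its bit error rate. She noted that the bound is not tight, asked for an analog of the Shannon limit, and identified constraints on probe construction as an additional obstacle.

Without constraints, much is now known. For tests that include each item independently, Malyutov [10] and Atia and Saligrama [2] expressed the number of tests through conditional mutual informations, as for a multiple-access channel. Scarlett and Cevher [16] gave converses for arbitrary designs. All-or-nothing transitions have been proved for noiseless Bernoulli designs [18, 14] and constant-column designs [6], and spatially coupled designs allow efficient decoding under output noise [7]. These sharp achievability results use designs with a great deal of independence and symmetry. For example, the general framework of [14] assumes that the chance that two fault sets give the same outcome depends only on their overlap. Paths in a network have no such property. For graph-constrained probes, the bounds of [5, 17] are tight up to constant or logarithmic factors on well-connected graphs. Mazumdar [11] obtains guarantees from pairwise statistics of a design, also without the sharp constant.

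We show that, for rare faults and randomly sampled probes, a pairwise condition is enough to determine the limit exactly. For a set $S$ of components, the information that the probes provide is at most the entropy outside $S$, plus what the individual probes say about $S$ when everything outside $S$ is known. Our main result, Theorem 4, states that the best such *cut* is tight under the size and overlap assumptions (A1) and (A2) below. With the separation assumption (A3), it also gives matching bounds on the bit error rate. We then optimize over all sets of loop-free probes, and find the Shannon limit of tori and of bounded-degree, locally tree-like expanders of minimum degree three (Section 5). All results concern optimal diagnosis. We do not claim that belief propagation attains them.

## 2 Background

Let $V$ be a set of $n$ components. Each belongs to the *fault set* $X$ independently with probability $p$, and $X_v$ is the indicator of $v\in X$. A *probe* is a set $P\subseteq V$. Given $X$, probe outcomes are independent. A probe containing $j$ faults returns $\tau\in\{0,1\}$ with probability $W(\tau|j)$, where

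$$W(0|j)=q_{leak}\,q^{j}.$$

The parameters $0\le q<1$ and $0<q_{leak}\le1$ are fixed, and $0^0=1$. The noiseless case is $q=0$, $q_{leak}=1$.

*Bit-wise most-likely diagnosis* assigns each component its more probable state given the observations. This minimizes the error probability of every component. Its *bit error rate* $BER$ is the average of these probabilities. Declaring everything OK has error rate $p$, so the goal is $BER=o(p)$.

All limits are taken as $p\to0$, with $n$ and the probes depending on $p$. We write

$$K=np,\qquad \ell=\log(1/p),$$

and assume $K\to\infty$. This covers both $p=n^{-\theta}$ with $0<\theta<1$, and the order of limits in which $n\to\infty$ first. Logarithms are natural and $h$ is the binary entropy, so $H(X)=nh(p)=(1+o(1))K\ell$.

Let $\Pi_a,\Pi_b$ be independent Poisson variables with means $a,b$, and let $T$ have law $W(\cdot|\Pi_a+\Pi_b)$. Define

$$f(a,b)=I(\Pi_a;T\mid \Pi_b)=E\,h\big(q_{leak}\,q^{\Pi_b}e^{-(1-q)a}\big)-E\,h\big(q_{leak}\,q^{\Pi_a+\Pi_b}\big).\tag{1}$$

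This is the information in a probe that meets on average $a$ unknown and $b$ known faults. We use three properties of $f$.

* It is continuous, vanishes at $a=0$, and tends to $0$ as $a+b\to\infty$, since $f\le H(T)$. Hence it is uniformly continuous.
* It is nonincreasing in $b$, because further known faults only pass $T$ through another channel.
* For fixed $\nu$, the function $a\mapsto f(a,\nu-a)$ is nondecreasing and concave. To see this, split the total count into i.i.d. Poisson pieces $\xi_1,\dots,\xi_r$. The successive increments of the function are $I(\xi_j;T\mid\xi_{j+1},\dots,\xi_r)$. By independence and symmetry, they do not increase with $j$.

We put $C=\max_\nu f(\nu,0)$ and let $\nu^*$ attain the maximum. In the noiseless case, $f(a,b)=e^{-b}h(e^{-a})$ and $C=\nu^*=\log2$.

## 3 Probabilistic Diagnosis with Sampled Probes

An *ensemble* assigns a weight $x_P\ge0$ to each probe, with $x_P=0$ for probes that the system does not allow. Each $P$ is sent a Poisson number of times with mean $x_P$, independently. The expected number of probes is $m=\sum_Px_P$.

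The observation $\mathbf T$ consists of the numbers $M_{P,\tau}$ of copies of $P$ that returned $\tau$. Write $N^A_P=|A\cap P|$ for $A\subseteq V$. Given $X$, the $M_{P,\tau}$ are independent Poisson variables with means $x_PW(\tau|N_P^X)$. Error rates are averaged over the sampled probes.

The expected number of probes through $u$ and $v$ is $c_{uv}=\sum_{P\ni u,v}x_P$, and $c_v=c_{vv}$ is the *load* of $v$. Our assumptions involve an arbitrary constant $\Lambda\geq1$.

**(A1) Size.** We have $m\le\Lambda K\ell$, all loads are at most $\Lambda\ell$, and $|P|\le\Lambda/p$ whenever $x_P>0$.

**(A2) Weak overlap.** For some $\delta\to0$, each set $\Gamma(v)=\{v\}\cup\{u:c_{uv}>\delta\}$ has size at most $\Delta=p^{-o(1)}$.

**(A3) Separation.** For all but $o(n)$ components $v$, we have $c_v-c_{uv}\ge\ell/\Lambda$ for every $u\ne v$.

The sets $\Gamma(v)$ allow nearby nodes of a network to share many probes. Nothing is assumed about triples or larger groups of components.

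### 3.1 Cuts

For $S\subseteq V$ and $t>0$, let

$$F(S)=\sum_Px_P\,f\big(p|P\cap S|,\ p|P\setminus S|\big),\qquad \Phi_t(S)=p\ell\,|V\setminus S|+tF(S).$$

Let $S_t$ be any minimizer of $\Phi_t$, and write $\Phi=\Phi_1$. By the concavity above, $F$ is nondecreasing and submodular. Finding $S_t$ is therefore a submodular minimization problem.

Conditional independence of the outcomes gives

$$I(X;\mathbf T)\le H(X\setminus S)+\sum_Px_P\,I(X\cap S;T_P\mid X\setminus S)=\Phi(S)+o(K\ell+m),\tag{2}$$

where $T_P$ is the outcome of one copy of $P$. The error term is uniform in $S$, since a binomial law with success probability $p$ is within total variation distance $p$ of the Poisson law with the same mean. Inequality (2) is the usual cut-set converse. It needs none of (A1)–(A3), and it also holds for a deterministic probe set with multiplicities $x_P$.

If $BER=o(p)$, then $H(X|\mathbf T)\le nh(BER)=o(K\ell)$. Thus any probe set with $m=O(K\ell)$ and $BER=o(p)$ satisfies

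$$F(S)\ge p\ell|S|-o(K\ell)\quad\text{uniformly in }S.\tag{3}$$

We also need the stability of minimum cuts. For every $L\subseteq V$,

$$\Phi_{t'}(L)-\min\Phi_{t'}\ \ge\ \begin{cases}(1-t'/t)\,p\ell\,|S_t\setminus L|&\text{if }t'<t,\\ (t'/t-1)\,p\ell\,|L\setminus S_t|&\text{if }t'>t.\end{cases}\tag{4}$$

For the first case, compare $L$ with $L\cup S_t$. Submodularity and the minimality of $S_t$ give

$$F(L\cup S_t)-F(L)\le F(S_t)-F(L\cap S_t)\le p\ell|S_t\setminus L|/t.$$

For the second, compare $L$ with $L\cap S_t$ and use

$$F(L)-F(L\cap S_t)\ge F(L\cup S_t)-F(S_t)\ge p\ell|L\setminus S_t|/t.$$

In particular, $S_t$ shrinks as $t$ grows.

### 3.2 Fault Counts under Side Information

In this subsection we assume (A1) and (A2). Put $y_P=x_P/\ell$ and $\kappa_{uv}=c_{uv}/\ell$. Then

$$\sum_Py_P\le\Lambda K,\qquad\kappa_{vv}\le\Lambda,\qquad p\sum_u\kappa_{uv}\le\Lambda^2,\qquad \kappa_{uv}\le\delta/\ell\ \text{ for }u\notin\Gamma(v).$$

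We call a family of random variables $(Y_P)$ *negligible* if $\sum_Py_PE|Y_P|=o(K)$. For a discrete random variable $Z$, we write $\pi_v=\Pr(v\in X|Z)$ and $\pi(A)=\sum_{v\in A}\pi_v$.

**Lemma 1.** *(a) Let $g$ be a function of $X\setminus\Gamma(v)$ that changes by $O(\kappa_{uv})$ when $X_u$ is flipped. For fixed $\eta>0$ and all small $p$, we have $\Pr(|g-Eg|>\eta)\le p^2$.*

*(b) For any $Z$ and any events $\mathcal E_v$ of probability at most $\sqrt p$,*

$$\sum_vE[\pi_v1_{\mathcal E_v}]=O(H(Z)/\ell)+o(K).$$

*Proof.* (a) Freedman's inequality [8] bounds the probability of a deviation $\eta$ by $2\exp(-\eta^2/(2\sigma^2+2b\eta))$, for a martingale with increments bounded by $b$ and total conditional variance at most $\sigma^2$. The Doob martingale of $g$ has $b=O(\delta/\ell)$ and $\sigma^2=O(p\sum_{u\notin\Gamma(v)}\kappa_{uv}^2)=O(\delta/\ell)$. The bound is $\exp(-\Omega(\ell/\delta))\le p^2$.

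(b) Terms with $\pi_v\le p^{3/4}$ contribute at most $np^{5/4}=o(K)$. If $\pi_v>p^{3/4}$, the binary divergence satisfies $d(\pi_v\|p)\ge\pi_v(\ell/4-1)$. Finally, independence of the $X_v$ gives $\sum_vE\,d(\pi_v\|p)=\sum_vI(X_v;Z)\le H(Z)$. □

The next lemma says that a small amount of side information does not change the expected number of faults on a typical probe.

**Lemma 2.** *If $H(Z)=o(K\ell)$ and $V'\subseteq V$ is deterministic, then $\pi(P\cap V')-p|P\cap V'|$ is negligible.*

*Proof.* Let

$$\psi_v=\sum_{P\ni v}y_P\big(|X\cap P\cap V'|-p|P\cap V'|\big)=\sum_{u\in V'}\kappa_{uv}(X_u-p).$$

Conditioning on $Z$ shows that

$$\sum_Py_PE\big(\pi(P\cap V')-p|P\cap V'|\big)^2=\sum_{v\in V'}E[\pi_v\psi_v].\tag{5}$$

Fix $\eta>0$ and let $\mathcal E_v=\{\psi_v>\eta\}$. If $X$ misses $\Gamma(v)$, the terms of $\psi_v$ with $u\in\Gamma(v)$ are nonpositive. So Lemma 1(a) gives $\Pr(\mathcal E_v)\le p\Delta+p^2\le\sqrt p$. Since $N_P^X$ has bounded moments,

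$$\sum_vE[\pi_v\psi_v^2]\le\Lambda\sum_Py_PE\big[\pi(P)(N^X_P+\Lambda)^2\big]=O(K).$$

By Cauchy–Schwarz and Lemma 1(b), the right side of (5) is at most $\eta K+o(K)$. Since $\eta$ is arbitrary, it is $o(K)$. One more application of Cauchy–Schwarz finishes the proof. □

The following lemma is the main tool. It shows that two fault sets, *however they are coupled*, can look alike on the probes only through faults that are equal or close. The proof combines the Stein–Chen characterization of the Poisson law [4] with two known ideas: conditioning on a small random sample to remove correlations [13], and describing the gradient of a function with few bits [3].

**Lemma 3.** *Let $X'$ have the same law as $X$, with an arbitrary joint distribution. Put*

$$U=\{v\in X:\Gamma(v)\cap X'\neq\emptyset\},\qquad B=X\setminus U.$$

*There is a random variable $Z$, generated from $(X,X')$ and independent coins, with $H(Z)=o(K\ell)$ and the following properties. Write $\lambda_P^A=E[N_P^A|Z]$. Conditionally on $Z$, and up to a negligible total variation distance:*

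*(a) $N_P^B$ is Poisson with mean $\lambda_P^B$ and is independent of $(N_P^U,N_P^{X'})$;*

*(b) $N_P^U$ is Poisson with mean $\lambda_P^U$.*

*Proof.* **Choice of $Z$.** Fix an integer $J\ge2$ and put $\rho=J^{-2}$. A *sample* consists of three subsets, of $B$, $U$ and $X'$ respectively, obtained by keeping each element independently with probability $\rho$. Its entropy is at most $3nh(\rho p)=O(\rho K\ell)$. Let $Z_j$ consist of the first $j$ of a sequence of samples, independent given $(X,X')$. The quantity

$$\sum_Py_PE\big[E(N_P^B|Z_j)^2+E(N_P^U|Z_j)^2\big]$$

is nondecreasing in $j$ and is $O(K)$. So for some $j<J$ it increases by $O(K/J)$ from $j$ to $j+1$. Set $Z=Z_j$, $Z^+=Z_{j+1}$ and $\lambda_P^{A+}=E[N_P^A|Z^+]$. By orthogonality of martingale increments, for $A\in\{B,U\}$,

$$H(Z^+)=O(K\ell/J),\qquad\sum_Py_PE|\lambda_P^{A+}-\lambda_P^A|=O(K/\sqrt J).\tag{6}$$

**The Poisson identity.** For (a), let $A=B$ and $\mathbf N_P=(N_P^B,N_P^U,N_P^{X'})$. For (b), let $A=U$ and $\mathbf N_P=(N_P^U)$. In both cases an element of $A$ is counted only in the first coordinate. Fix a vector $\mathbf i$ of nonnegative integers, let $\mathbf e$ be the first unit vector, and put

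$$D_P=(i_1+1)\Pr(\mathbf N_P=\mathbf i+\mathbf e\mid Z)-\lambda_P^A\Pr(\mathbf N_P=\mathbf i\mid Z).$$

Let $g_P$ be the sign of $D_P$, which is a function of $Z$. Define

$$\phi_v=\sum_{P\ni v}y_Pg_P1\{\mathbf N_{P\setminus\{v\}}=\mathbf i\},\qquad \alpha_v=\Pr(v\in A|Z^+).$$

Then $|\phi_v|\le\Lambda$, and

$$\sum_{v\in A}\phi_v=\sum_Py_Pg_P(i_1+1)1\{\mathbf N_P=\mathbf i+\mathbf e\}.$$

Also, $\sum_v\alpha_v\phi_v$ differs from $\sum_Py_Pg_P\lambda_P^{A+}1\{\mathbf N_P=\mathbf i\}$ by at most $\Lambda\sum_{v\in X\cup X'}\alpha_v$. Since $\alpha_v\le\Pr(v\in X|Z^+)$, Lemma 1(b) and (6) give

$$\sum_Py_PE|D_P|=\sum_vE\big[(1\{v\in A\}-\alpha_v)\phi_v\big]+O(K/\sqrt J)+o(K).\tag{7}$$

The sum on the right would vanish if $\phi_v$ were a function of $Z^+$. We show that it nearly is.

**Estimating $\phi_v$ from the last sample.** There is a bounded function $b$ such that, for every count vector $\mathbf j$,

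$$\big|E\,b(\tilde{\mathbf j})-1\{\mathbf j=\mathbf i\}\big|\le1/J,$$

where $\tilde{\mathbf j}$ has independent coordinates $\mathrm{Bin}(j_r,\rho)$. By taking products, it suffices to check this in one dimension. For $w\in(0,1)$ we have $Ew^{\mathrm{Bin}(j,\rho)}=(1-\rho+\rho w)^j$. These functions of $j$ span a uniformly dense subspace of the sequences tending to zero. Indeed, a summable sequence that annihilates them has a generating function vanishing on an interval, and so is zero.

Define $\hat\phi_v$ like $\phi_v$, but replace the indicator by $b$ applied to the counts of the last sample in $P\setminus\{v\}$. This is a function of $Z^+$. Given $(X,X',Z)$, its mean is within $\Lambda/J$ of $\phi_v$. A sampling coin at $u\neq v$ changes it by at most $2\|b\|_\infty\kappa_{uv}$.

Call $v$ *good* if both of the following hold:

* the sets counted by $\mathbf N$ miss $\Gamma(v)\setminus\{v\}$;
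* the sum of $\kappa_{uv}$ over $u\in(X\cup X')\setminus\Gamma(v)$ is at most $2\Lambda^2+2$.

For good $v$, the squared effects of the coins have sum $\sigma^2=O(\|b\|_\infty^2\delta/\ell)$. The bounded differences inequality [12] bounds the probability of a deviation $\eta$ by $2e^{-2\eta^2/\sigma^2}$. For $\eta=1/J$ and small $p$, this is at most $p^2$.

Let $\mathcal E_v=\{|\hat\phi_v-\phi_v|>(\Lambda+1)/J\}$. By Lemma 1(a), the second condition for being good fails with probability at most $2p^2$. Hence

$$\Pr(\mathcal E_v)\le2p\Delta+3p^2\le\sqrt p,\qquad\Pr(\mathcal E_v,\ v\in A)\le p^2\Delta+3p^2=o(p).$$

For the second bound, note that when $v\in A$, the first condition can fail only if $X$ contains $v$ and another element of $\Gamma(v)$. In case (a) this is because $X'$ misses $\Gamma(v)$ for $v\in B$.

Clip $\hat\phi_v$ to $[-\Lambda,\Lambda]$, which can only reduce its error. We have $E[(1\{v\in A\}-\alpha_v)\hat\phi_v]=0$. By the two bounds above and Lemma 1(b),

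$$\sum_vE\big[(1\{v\in A\}+\alpha_v)|\phi_v-\hat\phi_v|\big]=O(K/J)+o(K).$$

Thus (7) is $O(K/\sqrt J)+o(K)$. The choice of $Z$ did not depend on $\mathbf i$. Letting $J\to\infty$ slowly, we obtain $H(Z)=o(K\ell)$, with $D_P$ negligible for every fixed $\mathbf i$.

**Conclusion.** Suppose a law $\mu$ satisfies $(i_1+1)\mu(\mathbf i+\mathbf e)=\lambda\mu(\mathbf i)$ for all $\mathbf i$. Then its first coordinate is Poisson with mean $\lambda$ and is independent of the others. The pairs $(\mu,\lambda)$ for which $\lambda$ and all coordinate means are at most $R$ form a compact set, with total variation distance on the laws. On this set, finitely many of the identities, holding accurately enough, therefore force any prescribed closeness to the product law. By Markov's inequality, conditional means exceed $R$ with probability $O(1/R)$. Letting $R\to\infty$ proves (a) and (b). □

## 4 Matching Bounds on Diagnostic Error

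We can now show that the cut-set bound is exact, and that the minimum cut separates the faults that can be found from those that cannot.

**Theorem 4.** *For every ensemble satisfying (A1) and (A2), and every fixed $\varepsilon\in(0,1)$, the following hold.*

*(a) $I(X;\mathbf T)=\min_{S\subseteq V}\Phi(S)+o(K\ell)$.*

*(b) Every diagnosis makes, in expectation, at least $p|S_{1+\varepsilon}|-o(K)$ errors inside $S_{1+\varepsilon}$.*

*(c) If (A3) also holds, bit-wise most-likely diagnosis makes $o(K)$ expected errors outside $S_{1-\varepsilon}$.*

*In particular, under (A1)–(A3),*

$$\frac{|S_{1+\varepsilon}|}{n}-o(1)\ \le\ \frac{BER}{p}\ \le\ \frac{|S_{1-\varepsilon}|}{n}+o(1).\tag{8}$$

*Proof.* Draw $X'$ from the posterior distribution given $\mathbf T$, conditionally independently of $X$. Then $(X',\mathbf T)$ has the same law as $(X,\mathbf T)$. Take $U,B,Z$ from Lemma 3, and put $s_v=\Pr(v\in B)/p\in[0,1]$. Since $Z$ is independent of $\mathbf T$ given $(X,X')$,

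$$I(X;\mathbf T)=I(X;\mathbf T,X')=I(X;X')+I(X,Z;\mathbf T\mid X').\tag{9}$$

We bound the two terms on the right by the two parts of a cut.

**Step 1: faults on which $X$ and $X'$ agree.** The event that $X'$ meets $\Gamma(v)$ has probability at most $p\Delta$. Given $v\in X$, it has probability $1-s_v$. Therefore

$$I(X;X')\ge\sum_vI(X_v;X')\ge p\sum_v\Big((1-s_v)\log\frac1{p\Delta}-\log2\Big)=p\ell\sum_v(1-s_v)-o(K\ell).\tag{10}$$

**Step 2: the other faults.** Let $R$ be any discrete random variable, and let $r_{P,\tau}$ be functions of $(X,R)$ bounded away from $0$ and $\infty$. Then

$$I(R;\mathbf T\mid X)\ge E\sum_{P,\tau}\Big[M_{P,\tau}\log r_{P,\tau}-x_PW(\tau|N_P^X)(r_{P,\tau}-1)\Big].\tag{11}$$

This is the Donsker–Varadhan inequality $D(\mu\|\mu')\ge E_\mu\Psi-\log E_{\mu'}e^\Psi$. Indeed, the exponential of the sum has mean one when $R$ and $\mathbf T$ are independent given $X$. Inequality (11) also holds with $X'$ in place of $X$.

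Let $\overline W_P(\tau)$ be the average of $W(\tau|N_P^U+\Pi)$ over an independent Poisson variable $\Pi$ with mean $\lambda_P^B$. Fix $\eta\in(0,1/2)$, and put

$$W_\eta=(1-\eta)W+\eta/2,\qquad Q_P=(1-\eta)\overline W_P+\eta/2.$$

Apply (11) conditionally on $X'$, with $R=(X,Z)$ and $r_{P,\tau}=W_\eta(\tau|N_P^U+N_P^B)/Q_P(\tau)$. There are three terms to estimate.

First, the average of $r_{P,\tau}$ over an independent Poisson value of $N_P^B$ is exactly one. So Lemma 3(a) gives

$$E\sum_{P,\tau}x_PW(\tau|N_P^{X'})(r_{P,\tau}-1)=o(K\ell).$$

Second, since $W_\eta\ge(1-\eta)W$,

$$E\sum_{P,\tau}M_{P,\tau}\log W_\eta(\tau|N_P^X)\ge-\sum_Px_PE\,h\big(W(0|N_P^X)\big)-O(\eta K\ell).$$

Third, let $G_{P,\tau}=-\log Q_P(\tau)$. This is a bounded function of $(U,Z)$. Since $U\subseteq X$,

$$I(U,Z;\mathbf T\mid X)\le K\log2+H(Z)=o(K\ell).$$

Apply (11) again, now conditionally on $X$, with $R=(U,Z)$ and $r=e^{-\zeta G}$. Divide by $\zeta$ and let $\zeta\to0$ slowly. This gives the first inequality in

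$$E\sum_{P,\tau}M_{P,\tau}G_{P,\tau}\ge E\sum_{P,\tau}x_PW(\tau|N_P^X)G_{P,\tau}-o(K\ell)\ge\sum_Px_PE\,h\big(\overline W_P(0)\big)-o(K\ell).$$

For the second, Lemma 3(a) lets us replace $W$ by $\overline W_P$, and cross-entropy is at least entropy.

Combine the three estimates and let $\eta\to0$. By both parts of Lemma 3, the counts $N_P^B$ and $N_P^U$ are nearly independent Poisson variables given $Z$. Formula (1) now yields

$$I(X,Z;\mathbf T\mid X')\ge\sum_Px_PE\,f(\lambda_P^B,\lambda_P^U)-o(K\ell).\tag{12}$$

**Step 3: rounding to a cut.** We use level sets, as in the Lovász extension [9]. Fix an integer $J$. For $0\le j\le J$, put $L_j=\{v:s_v\ge1-j/J\}$ and $V_j=L_j\setminus L_{j-1}$, where $L_{-1}=\emptyset$. For a probe $P$, define

$$f_P(a)=f(a,p|P|-a),\qquad a_j=p|P\cap V_j|,\qquad\beta_j=\min\big\{a_j,\ E[\,|B\cap P\cap V_j|\mid Z]\big\}.$$

Since $B\subseteq X$, Lemma 2 shows that the truncation at $a_j$ is negligible. It also shows that $\lambda_P^B+\lambda_P^U-p|P|$ is negligible. Hence we may replace $f(\lambda^B_P,\lambda^U_P)$ in (12) by $f_P(\sum_j\beta_j)$.

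Let $d_j=f_P(a_0+\dots+a_j)-f_P(a_0+\dots+a_{j-1})\ge0$. Adding the $\beta_j$ one at a time and using concavity gives

$$f_P\Big(\sum_j\beta_j\Big)\ge\sum_{j:\,a_j>0}\frac{\beta_j}{a_j}\,d_j.$$

We have $E\beta_j\ge(1-j/J)a_j-e_{P,j}$ for some negligible $e_{P,j}\ge0$. The resulting loss is at most $d_j\min\{1,e_{P,j}/a_j\}$. This is negligible too, since $d_j$ is bounded and tends to zero uniformly as $a_j\to0$. Thus, up to $o(K\ell)$, the right side of (12) is at least

$$\sum_{j=0}^J\Big(1-\frac jJ\Big)\big(F(L_j)-F(L_{j-1})\big)=\frac1J\sum_{j=0}^{J-1}F(L_j).$$

Let $L$ be chosen uniformly from $L_0,\dots,L_{J-1}$. Then $|\Pr(v\in L)-s_v|\le1/J$. Combine (9), (10) and (12), and let $J\to\infty$ slowly. We obtain

$$E\,\Phi(L)\le I(X;\mathbf T)+o(K\ell),\qquad\max_v|\Pr(v\in L)-s_v|=o(1).\tag{13}$$

Together with (2), this proves (a). It also shows that $E\,\Phi(L)\le\min\Phi+o(K\ell)$.

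**Step 4: proof of (b).** By (4) and (13), $E|S_{1+\varepsilon}\setminus L|=o(n)$. Hence $\sum_{v\in S_{1+\varepsilon}}(1-s_v)=o(n)$. Put $\mu_v=\Pr(v\in X|\mathbf T)$. The error probability of any diagnosis at $v$ is at least

$$E\min\{\mu_v,1-\mu_v\}\ge E[\mu_v(1-\mu_v)]=\Pr(v\in X\setminus X')\ge ps_v.$$

Summing over $S_{1+\varepsilon}$ proves (b).

**Step 5: proof of (c).** It suffices to exhibit one diagnosis with this performance. Split the probes at random into two parts, with weights $(1-\varepsilon/2)x_P$ and $\varepsilon x_P/2$. The parts are independent given $X$.

Apply Steps 1–3 to the first part, keeping the same sets $\Gamma(v)$. By (4), we have $\sum_{v\notin S_{1-\varepsilon}}s_v=o(n)$. The decoder can draw $X'$ itself and form the list

$$\mathcal L=\{v:\Gamma(v)\cap X'\ne\emptyset\}.$$

In expectation, this list has size at most $K\Delta$ and misses only $o(K)$ faults outside $S_{1-\varepsilon}$.

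We check the list using the counts $M'_{P,\tau}$ of the second part. Let $\omega_P=e^{(1-q)p|P|}$, and define

$$\chi_v=\frac{2}{\varepsilon\ell\,q_{leak}}\sum_{P\ni v}\omega_PM'_{P,0},\qquad g_{uv}=\sum_{P\ni u,v}y_P\,\omega_P\,q^{|(X\cap P)\setminus\Gamma(v)|}.$$

Since $p\Delta\to0$, we have $Eg_{uv}=\kappa_{uv}+o(1)$. Put $\eta=(1-q)/(10\Lambda)$. By Lemma 1(a), except with probability $O(p^2\Delta^2)=o(p)$, the set $\Gamma(v)$ contains at most one fault and $|g_{uv}-\kappa_{uv}|\le\eta$ for all $u\in\Gamma(v)$. Suppose this holds and $v$ satisfies the inequality in (A3).

* If $v$ is faulty, then $E[\chi_v|X]=qg_{vv}\le q\kappa_{vv}+\eta$.
* Otherwise, $E[\chi_v|X]$ equals $g_{vv}$, or $g_{vv}-(1-q)g_{uv}$ for some $u\in\Gamma(v)\setminus\{v\}$. By (A3), it is at least $q\kappa_{vv}+8\eta$.

Given $X$ and $\mathcal L$, the statistic $\chi_v$ is a sum of independent Poisson variables with coefficients $O(1/\ell)$, and its variance is $O(1/\ell)$. By a Chernoff bound, it deviates from its mean by more than $\eta$ with probability $p^{\Omega(1)}$.

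Declare $v$ faulty when $v\in\mathcal L$, $v$ is not an exception to (A3), and $\chi_v\le q\kappa_{vv}+4\eta$. The expected number of errors outside $S_{1-\varepsilon}$ is at most $o(K)+K\Delta p^{\Omega(1)}=o(K)$. This proves (c). The upper bound in (8) follows because the optimal error probability at each component is at most $p$. □

Since $|S_t|/n$ is monotone in $t$, it converges along a subsequence to a function $\sigma(t)$ with at most countably many jumps. At every other $t$, (8) shows that the ensemble $(tx_P)$ has $BER/p\to\sigma(t)$ along that subsequence.

We now specialize to the analog of the $(k,c)$-regular networks of [15].

**Corollary 5.** *Suppose that (A1)–(A3) hold, all loads are equal, and every probe has $k$ components, where $pk\to\nu>0$. Fix $\varepsilon\in(0,1)$. Then*

$$BER=o(p)\ \text{ if }\ \frac mn\ge(1+\varepsilon)\frac{h(p)}{f(\nu,0)},\qquad BER=(1-o(1))p\ \text{ if }\ \frac mn\le(1-\varepsilon)\frac{h(p)}{f(\nu,0)}.$$

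*For $\nu=\nu^*$, no non-adaptive probe set of any kind attains $BER=o(p)$ with a smaller leading constant.*

*Proof.* Concavity and equal loads give $F(S)\ge mf(pk,0)|S|/n$, with equality at $S=\emptyset$ and $S=V$. So for $t$ close to 1, we have $S_t=\emptyset$ in the first case and $S_t=V$ in the second. Now apply (8). The last claim follows from (3) with $S=V$, since $F(V)\le mC$. □

The threshold grows exponentially in $\nu$ for large $\nu$. This agrees qualitatively with the poor performance of long probes observed in [15], although those experiments used values of $p$ outside our regime.

Neither part of (A2) can be relaxed in the obvious way.

* **A constant $\delta>0$ is not enough.** Take noiseless probes on the affine plane of prime order $k$, with $p=(\log2)/k$. Give weight $\delta$ to every line in $\lfloor\ell/\delta\rfloor$ parallel classes. Then $c_{uv}\le\delta$ for $u\neq v$, and $\min\Phi\sim m\log2\sim K\ell$. But repeated lines give no new information, so $I(X;\mathbf T)\le\frac{1-e^{-\delta}}{\delta}\,m\log2$.
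* **Polynomial $\Delta$ is not enough.** Fix $\gamma\in(0,1)$. If blocks of $p^{-\gamma}$ components are always probed together, the observations depend only on the number of faults in each block. Then $I(X;\mathbf T)\le(1-\gamma+o(1))K\ell$, even for a regular ensemble with $\min\Phi=K\ell$.

## 5 Results for Network Topologies

In this section the components are the nodes of a graph. A probe must be a simple path, and any node may be an endpoint. An ensemble with $BER=o(p)$ yields a deterministic set of $(1+o(1))m$ probes with $BER=o(p)$, by Markov's inequality and concentration of the number of probes.

**Grids.** Let $k=\lfloor\nu^*/p\rfloor$, and consider a two-dimensional torus with side greater than $2k$. Start at a uniformly random node and take $k-1$ steps, each going north or east with equal probability. This gives a shortest path, and all loads are equal. For nodes at distance $d\ge1$, the largest binomial probability gives $c_{uv}\le c_v\min\{1/2,d^{-1/2}\}$. So for $m=\Theta(K\ell)$, assumptions (A1)–(A3) hold with $\delta=1/\ell$ and $\Delta=O(\ell^8)$. By Corollary 5, *shortest paths on the torus attain the unconstrained limit $nh(p)/C$.*

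**Tree-like expanders.** In an irregular network, long paths may be unable to load all nodes equally. We describe the possible loads as follows. For a nonnegative vector $z$ indexed by the edges of a graph $G$, put

$$z(v)=\tfrac12\sum_{e\ni v}z_e,\qquad z(S)=\sum_{v\in S}z(v),\qquad f_z(S)=f\big(z(S),z(V\setminus S)\big).$$

Call $z$ a *flow* if $z_e\le z(v)$ whenever $v\in e$. This says that the traffic entering a node by one edge can leave by the others. Define

$$C(G)=\sup\ \min_{\emptyset\ne S\subseteq V}\ \frac{n}{|S|}\,E\,f_z(S),$$

where the supremum is over finitely supported distributions of a random flow $z$. This number depends on the graph and the noise, but not on $p$.

**Theorem 6.** *Let $G$ have degrees between $3$ and a constant $D$, and let the spectral gap of its Laplacian be bounded away from zero. Suppose that for every fixed $A$, the ball of radius $A/p$ around all but $o(n)$ nodes is a tree. Then:*

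*(a) some set of $(1+o(1))\,nh(p)/C(G)$ shortest-path probes has $BER=o(p)$;*

*(b) every non-adaptive set of simple-path probes with $BER=o(p)$ has at least $(1-o(1))\,nh(p)/C(G)$ probes.*

*Proof.* Taking $S=V$ gives $C(G)\le C$. The constant flow with $z(V)=\nu^*$ gives $C(G)\ge3C/D$, by concavity. So we need only consider $O(K\ell)$ probes.

Call a finite family of edge vectors $z$, with weights $w_z$, *$\epsilon$-sufficient* if

$$\sum_zw_zf_z(S)\ge p\ell|S|-\epsilon K\ell\quad\text{for all }S.$$

Thus $K\ell/C(G)$ is the infimum of the total weights of $0$-sufficient families of flows. Fix a small $\gamma>0$. Below, $\epsilon$ denotes positive quantities that tend to zero when first $p\to0$ and then $\gamma\to0$.

If a set function satisfies $F(\emptyset)=0$ and $F(S)\ge p\ell|S|-\epsilon K\ell$ for all $S$, then comparison with the empty set shows that

$$\text{every minimizer of }(1+\sqrt\epsilon)F(S)-p\ell|S|\text{ has size at most }2\sqrt\epsilon\,n.\tag{14}$$

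**Simplifying a family.** Take an $o(1)$-sufficient family of total weight $O(K\ell)$, and apply three operations.

1. Drop the vectors with $z(V)>1/\gamma$.
2. Group the others by $\lfloor z(V)/\gamma\rfloor$. Replace each group by its weighted average, carrying the total weight of the group.
3. Cap every entry at $\gamma^{-4}/n$.

The result is $\epsilon$-sufficient. For the first operation, use that $f$ vanishes at infinity. For the second, use uniform continuity and concavity. The third changes at most $\gamma^3n$ edges in each of $O(\gamma^{-2})$ vectors, so the set $H$ of their endpoints has size $O(\gamma n)$. By the monotonicity properties of $f$, the new value of $f_z(S)$ is at least the old value of $f_z(S\setminus H)$.

These operations preserve inequalities of the form $z_e\le z(v)+a(v)$ for $v\in e$, provided the function $a\geq0$ is averaged and capped in the same way. For capping, rewrite the inequality as $z_e\le\sum_{e'\ni v,\,e'\ne e}z_{e'}+2a(v)$, and use that capping is monotone and subadditive. In particular, flows remain flows.

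**Proof of (a).** Take a $0$-sufficient family of flows with total weight $(1+o(1))K\ell/C(G)$. Simplify it, and add $\gamma/n$ to every edge of every flow. The family is $\epsilon$-sufficient, and all its entries are $\Theta(1/n)$. Constants may now depend on $\gamma$.

We turn each flow into a random walk. At each node $v$, we need symmetric weights $z_{ee'}$ on pairs of distinct incident edges, with $\sum_{e'}z_{ee'}=z_e$. For the flow before the addition, place arcs of lengths $z_e$ around a circle and pair antipodal points. No arc is paired with itself, since none exceeds half the circle. Spread the added $\gamma/n$ evenly over the other edges at $v$. Then every $z_{ee'}$ is $\Theta(1/n)$.

Consider the Markov chain on directed edges that continues from $e$ to $e'$ with probability $z_{ee'}/z_e$. Its stationary law is proportional to $z_e$. It never backtracks, and each other continuation has probability between $c_0$ and $1-c_0$, for a constant $c_0>0$. Run the stationary chain to obtain a walk with $k=\lfloor z(V)/p\rfloor$ nodes.

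We claim that the number of visits to any set $S$ has variance $O(k)$. Let $\mathcal Q$ be the transition operator. For a function $u$ on directed edges, $\langle u,(I-\mathcal Q)u\rangle$ is half the mean squared change of $u$ in one step. Since degrees are at least 3, the allowed transitions at a node connect all its incoming and outgoing edges. So this quadratic form controls the average, over nodes, of the squared oscillation of $u$ on the edges at a node. The spectral gap of $G$ then gives $\mathrm{Var}(u)=O(\langle u,(I-\mathcal Q)u\rangle)$. Consequently, every bounded centered function equals $(I-\mathcal Q)u$ for some $u$ with $\|u\|_2=O(1)$. Its sum along the walk is a martingale of variance $O(k)$ plus two boundary terms. This proves the claim. Hence $p$ times the number of visits to $S$ is $z(S)+o(1)$ in probability, uniformly in $S$.

Let $\bar k=O(1/p)$ be the largest walk length. Discard walks that visit a node whose ball of radius $\bar k$ is not a tree. Such a walk starts at a node whose ball of radius $2\bar k$ is not a tree, so it has probability $o(1)$. The remaining walks are shortest paths. Give each its probability times $w_z$, and sum over the flows. The resulting ensemble satisfies (A1), and $F(S)\ge p\ell|S|-\epsilon K\ell$ for all $S$.

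A retained walk through two nodes at distance $d$ follows the unique shortest path between them. Hence $c_{uv}=O(\ell(1-c_0)^d)$, and (A2) holds with $\delta=1/\ell$ and $\Delta=\ell^{O(1)}$. Suppose the ball of radius $2\bar k$ around $v$ is a tree. For any $u\neq v$, at least two edges at $v$ do not lead to $u$ inside this ball. The walks using both have total weight $\Omega(\ell)$, since $\sum_zw_z=\Omega(K\ell)$. This gives (A3).

Multiply the weights by $1+2\sqrt\epsilon$. By (14) and (8), we get $BER\le(2\sqrt\epsilon+o(1))p$. Letting $\gamma\to0$ slowly proves (a).

**Proof of (b).** For a function $a\ge0$ on the nodes, define

$$z^a_e=6\max_u\,a(u)\,(2/3)^{\mathrm{dist}(u,e)},$$

where the distance is to the nearer endpoint of $e$. Adjacent edges have values within a factor $3/2$, and degrees are at least 3. So for $v\in e$,

$$z^a(v)-z_e^a\ge z_e^a/6\ge a(v).\tag{15}$$

In particular, $z^a$ is a flow. Splitting at any distance $R$ gives

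$$z^a(V)=O\Big(D^R\sum_va(v)+(2/3)^R\,n\max_va(v)\Big).\tag{16}$$

Now take $m=O(K\ell)$ simple paths with $BER=o(p)$. Represent a path $P$ by the vector $z$ equal to $p$ on its edges and zero elsewhere, with weight one. Put $a(v)=p1\{v\in P\}-z(v)$. Then $a\geq0$, $\sum_va(v)=p$, and $z_e\le z(v)+a(v)$ for $v\in e$. By (3), this family is $o(1)$-sufficient.

Simplify the family, and add to each resulting vector its own $z^a$. By (15), the sums are flows. By (16), the additions have total mass $o(1)$ each. We obtain an $\epsilon$-sufficient family of flows of weight at most $m$.

It remains to remove $\epsilon$. Let $F=\sum_zw_zf_z$, which is submodular, and let $S_0$ be a minimizer as in (14). For every $S$,

$$(1+\sqrt\epsilon)F(S)\ge(1+\sqrt\epsilon)\big(F(S\cup S_0)-F(S_0)\big)\ge p\ell|S\setminus S_0|.$$

If $S_0\neq\emptyset$, let $a=1_{S_0}/n$ and $\theta=z^a(V)$. By (14) and (16), $\theta\to0$ as $\epsilon\to0$. By concavity and (15), the flow $z'=\nu^*z^a/\theta$ satisfies $f_{z'}(S)\ge C|S\cap S_0|/(\theta n)$. Give $z'$ weight $\theta K\ell/C$, and multiply the other weights by $1+\sqrt\epsilon$. The family is now $0$-sufficient. Hence

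$$(1+\sqrt\epsilon)\,m+\theta K\ell/C\ge K\ell/C(G),$$

with $\theta=0$ if $S_0$ is empty. Letting $p\to0$ and then $\gamma\to0$ proves (b). □

For a regular graph, the constant flow gives $C(G)=C$, so the routing constraint costs nothing.

For a case with a loss, take noiseless probes and a biregular bipartite graph whose larger side contains a fraction $\alpha$ of the nodes. Every flow puts half of its mass on each side. To approach $\log2$ at $S=V$, the mass $z(V)$ must concentrate at $\log2$. Taking $S$ to be the larger side then shows that $C(G)=\log2$ requires

$$\alpha\le\frac{h(1/\sqrt2)}{\sqrt2\,\log2}\approx0.617.$$

This condition is also sufficient. For the constant flow, $f_z(S)$ is concave in the fractions of the two sides that lie in $S$, so only the four extreme choices need checking. Thus, among networks covered by Theorem 6, those with degrees 3 and 4 on the two sides ($\alpha=4/7$) yield one full bit per probe. Those with degrees 3 and 5 ($\alpha=5/8$) do not attain this rate, whichever loop-free probes are chosen.

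## 6 Conclusions

For rare faults and weakly overlapping sampled probes satisfying (A1)–(A3), the optimal diagnostic error of a noisy-OR network is determined by a submodular minimum cut. Only the pairwise overlaps need to be checked, which makes the result applicable to routed probes. It gives the Shannon limit for loop-free probing on tori and on a broad class of irregular networks, and so answers the question of [15] in these settings.

Several cases remain open. Our formulas are first-order as $p\to0$, and they do not give the error at a fixed $p$. Theorem 4 does not cover an arbitrary deterministic probe set. The load bound excludes heavily used hubs and probing stations. Finally, we do not know when belief propagation, or any efficient algorithm, reaches the minimum cut under routing constraints.
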